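\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition*}{Definition}

\title{\bf Exact and Approximate Population Monotonicity\\ in Weighted Vertex Cover Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Fang and Du \cite{XFD} proved that the unweighted vertex cover game on a graph has a population monotonic allocation scheme (PMAS) if and only if the graph is $(K_3,C_4,P_5)$-free.
We give a necessary and sufficient condition for arbitrary positive vertex weights, and describe all PMAS-es when it holds.
For integer weights, the condition can be tested in pseudo-polynomial time, and testing it is coNP-complete even on trees.
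We also determine how much of the cost can be recovered in the worst case when no PMAS exists.
Every weighted vertex cover game has a monotonic scheme that never overcharges and recovers at least a $(1-o(1))\,(27/(4m))^{1/3}$ fraction of the cost of each coalition of $m$ players.
The exponent and the leading constant are best possible.
This closes the gap between the orders $m^{-1/2}$ and $m^{-1/3}$ left by Immorlica, Mahdian and Mirrokni \cite{IMM}.
In terms of the total number $n$ of players, the optimal worst-case fraction is $\Theta(n^{-1/4})$.
\end{abstract}

\section{Introduction}
Cooperative game theory asks how the members of a coalition should divide a cost that they incur together.
The core answers this question for a fixed population: it consists of the divisions that leave no group better off on its own.
When the population may grow, one also wants that no member loses from the arrival of a newcomer.
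Sprumont \cite{Spr} formalized this requirement as a population monotonic allocation scheme (PMAS), which divides the cost of every coalition so that individual shares never rise as the coalition expands.
Such schemes, also called cross-monotonic, yield group strategyproof mechanisms \cite{MS}.

Every submodular game has a PMAS \cite{Spr}, and so does every minimum cost spanning tree game \cite{NMT}.
In many other classes only some games have one.
These games have been characterized for coloring games by Hamers et al.\ \cite{HMN}, for matching games by Xiao and Fang \cite{XF}, for assignment games by Solymosi \cite{Sol}, and for independent set games by Wang et al.\ \cite{WXDX}.

In a vertex cover game, the players are the edges of a graph and a coalition pays for a cheapest vertex set that covers it.
Deng et al.\ \cite{DIN,DINZ} characterized balancedness and total balancedness for unit weights, and Okamoto \cite{Oka} characterized submodularity.
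Two earlier papers are closest to this one.
Xiao, Fang and Du \cite{XFD} proved that, for unit weights, a PMAS exists exactly when the graph has no subgraph $K_3$, $C_4$ or $P_5$.
Immorlica, Mahdian and Mirrokni \cite{IMM} considered monotonic schemes that may collect less than the full cost.
They showed that no such scheme can guarantee more than an $O(m^{-1/3})$ fraction of the cost on coalitions of $m$ players, and they gave a scheme for unit weights that guarantees an $\Omega(m^{-1/2})$ fraction.

We strengthen the theorem of \cite{XFD} in two directions.
First, we characterize population monotonicity for all positive vertex weights (Theorem \ref{thm:main}).
The answer is no longer a property of the graph alone, since every bipartite graph, and also the triangle, has a PMAS for suitable weights.
The three forbidden subgraphs are replaced by one forbidden pair of inequalities at a vertex.
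For integer weights, this leads to a pseudo-polynomial algorithm and to coNP-completeness on trees (Corollary \ref{cor:complexity}).
The proof also shows that the polytope of all PMAS-es is a product with one factor for each vertex (Theorem \ref{thm:product}).
Second, we treat the games that have no PMAS.
The best fraction that can be guaranteed on coalitions of at most $m$ players is $(1+o(1))(27/(4m))^{1/3}$, with or without weights (Theorem \ref{thm:m}).
The best fraction that can be guaranteed on all coalitions of a game with at most $n$ players is $\Theta(n^{-1/4})$ (Theorem \ref{thm:n}).
In these two theorems our contribution is the guarantee; the matching examples are those of \cite{IMM}, with suitably chosen parameters.

Section \ref{sec:prel} fixes the notation.
Section \ref{sec:char} proves the characterization and settles its complexity.
Section \ref{sec:description} describes all PMAS-es.
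Section \ref{sec:partial} proves the bounds on cost recovery, and Section \ref{sec:end} lists some remaining questions.

\section{Preliminaries}
\label{sec:prel}
We write $t^+=\max\{t,0\}$.
For a vector $x$ and a set $F$ of indices, we write $x(F)=\sum_{i\in F}x_i$.

\subsection{Cooperative game theory}
A \emph{cooperative game} $\Gamma=(N,\gamma)$ consists of a finite player set $N$ and a cost function $\gamma:2^N\to\mathbb R$ with $\gamma(\emptyset)=0$.
It is \emph{monotonic} if $\gamma(S)\le\gamma(T)$ whenever $S\subseteq T$.
An \emph{allocation scheme} $\boldsymbol a$ assigns a vector $a_S=(a_{S,i})_{i\in S}$ to each nonempty coalition $S\subseteq N$.
It is a \emph{PMAS} if it satisfies
\begin{itemize}
\item[--] \emph{efficiency}: $a_S(S)=\gamma(S)$ for all nonempty $S$;
\item[--] \emph{monotonicity}: $a_{S,i}\ge a_{T,i}$ whenever $i\in S\subseteq T$.
\end{itemize}
The set of PMAS-es is denoted by $\mathcal P(\Gamma)$, and $\Gamma$ is \emph{population monotonic} if this set is nonempty.
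A \emph{partial PMAS} is a nonnegative allocation scheme that satisfies monotonicity and $a_S(S)\le\gamma(S)$ for all nonempty $S$.
It \emph{recovers} the fraction $a_S(S)/\gamma(S)$ of the cost of $S$.

\begin{lemma}[Hamers et al.\ \cite{HMN}]
\label{lem:nonneg}
Every PMAS of a monotonic game is nonnegative.
\end{lemma}
Indeed, efficiency and monotonicity give $a_{S,i}\ge\gamma(S)-\gamma(S\setminus\{i\})$.

\subsection{Graph theory}
A \emph{weighted graph} $(G,w)$ is a finite simple graph $G=(V,E)$ without isolated vertices, together with weights $w_v>0$ for $v\in V$.
For $S\subseteq E$, let $G[S]$ be the graph formed by the edges of $S$ and their ends, and let $V_S$ be its vertex set.
We write $\delta_S(v)$ for the set of edges of $S$ at $v$, and $N_S(v)$ for the set of their other ends.
For $S=E$ we write $\delta(v)$ and $N_G(v)$.
A vertex is \emph{pendant} if it has degree one in $G$; this term always refers to the whole graph $G$.
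For $L\subseteq N_G(v)$, we denote the star $\{vu:u\in L\}$ by $vL$.

The complete graph, the cycle and the path on $k$ vertices are denoted by $K_k$, $C_k$ and $P_k$.
A graph is \emph{$(K_3,C_4,P_5)$-free} if it contains none of these three graphs as a subgraph, induced or not.
A \emph{vertex cover} of $S\subseteq E$ is a vertex set that meets every edge of $S$.

\subsection{Vertex cover games}
The \emph{vertex cover game} $\Gamma_{G,w}=(E,\gamma)$ has the edges as players, and $\gamma(S)$ is the minimum weight of a vertex cover of $S$.
The game is monotonic, and $\gamma(S\cup T)\le\gamma(S)+\gamma(T)$.
For a star we have $\gamma(vL)=\min\{w_v,w(L)\}$.
We use weak linear programming duality in the following form.

\begin{lemma}
\label{lem:duality}
If $x\in\mathbb R^S$ is nonnegative and $x(\delta_S(v))\le w_v$ for all $v\in V_S$, then $x(S)\le\gamma(S)$.
\end{lemma}
\begin{proof}
Every vertex cover $C$ of $S$ satisfies $x(S)\le\sum_{v\in C}x(\delta_S(v))\le w(C)$.
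\end{proof}

\section{A characterization for population monotonicity}
\label{sec:char}
Fix a weighted graph $(G,w)$.
For $u\in N_G(v)$, define the \emph{residual weight} of $u$ with respect to $v$ by
\[
r_v(u)=\bigl(w_u-w(N_G(u)\setminus\{v\})\bigr)^+ ,
\]
and put $r_v(L)=\sum_{u\in L}r_v(u)$.
We have $r_v(u)\le w_u$, with equality exactly when $u$ is pendant.

\begin{definition*}
An \emph{obstruction} is a pair $(v,L)$ such that $L\subseteq N_G(v)$ contains at least two non-pendant vertices and
\[
r_v(L)<w_v<w(L).
\]
\end{definition*}

We prove that obstructions are the only reason for the absence of a PMAS.
The proof passes through an intermediate notion.
A \emph{local rule} at $v$ is a family of numbers $\xi_v(L,u)\ge0$, indexed by $u\in L\subseteq N_G(v)$, such that
\begin{enumerate}[label=(R\arabic*)]
\item $\sum_{u\in L}\xi_v(L,u)=\min\{w_v,w(L)\}$;
\item $\xi_v(L,u)\ge\xi_v(L',u)$ whenever $u\in L\subseteq L'$;
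\item $\xi_v(L,u)\le\max\{r_v(u),\;w_v-w(L\setminus\{u\})\}$.
\end{enumerate}
The first two conditions say that $\xi_v$ is a PMAS for the star at $v$.
The third is obtained by comparing two overlapping stars, a weighted form of the argument on free riders in \cite[Section 4]{XFD}.

\begin{lemma}
\label{lem:restrict}
If $\boldsymbol a\in\mathcal P(\Gamma_{G,w})$, then $\xi_v(L,u)=a_{vL,vu}$ defines a local rule at every vertex $v$.
\end{lemma}
\begin{proof}
Nonnegativity follows from Lemma \ref{lem:nonneg}, and (R1) and (R2) follow from efficiency and monotonicity.
For (R3), let $S=\delta(u)\cup vL$.
This is the disjoint union of $\delta(u)$ and $vL\setminus\{vu\}$, so
\begin{equation}
\label{eq:twostars}
\gamma(S)=a_S(S)\le\gamma(\delta(u))+\gamma(vL)-\xi_v(L,u)\le w_u+w_v-\xi_v(L,u).
\end{equation}
Let $C$ be a minimum weight vertex cover of $S$.
If $u,v\in C$, then \eqref{eq:twostars} gives $\xi_v(L,u)\le0$.
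If $u\notin C$, then $N_G(u)\subseteq C$, and it gives $\xi_v(L,u)\le w_u-w(N_G(u)\setminus\{v\})$.
If $v\notin C$, then $L\subseteq C$, and it gives $\xi_v(L,u)\le w_v-w(L\setminus\{u\})$.
Each of these inequalities implies (R3).
\end{proof}

\begin{lemma}
\label{lem:local}
A local rule at $v$ exists if and only if there is no obstruction of the form $(v,L)$.
\end{lemma}
\begin{proof}
Suppose that $\xi_v$ is a local rule and $(v,L)$ is an obstruction.
Put $\varepsilon=w(L)-w_v>0$ and $d_u=w_u-r_v(u)\ge0$.
By (R1) and (R3),
\[
\varepsilon=\sum_{u\in L}\bigl(w_u-\xi_v(L,u)\bigr)\ge\sum_{u\in L}\min\{d_u,\varepsilon\}.
\]
At least two terms on the right are positive, so every term is smaller than $\varepsilon$.
Hence $\varepsilon\ge d(L)=w(L)-r_v(L)$.
This means $r_v(L)\ge w_v$, a contradiction.

Conversely, suppose that there is no obstruction at $v$.
Order $N_G(v)$ with the pendant vertices first, and let $L_{<u}$ be the set of elements of $L$ that precede $u$.
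We combine two priority rules:
\begin{equation}
\label{eq:rule}
\xi_v(L,u)=
\begin{cases}
\min\{r_v(u),\,(w_v-r_v(L_{<u}))^+\}&\text{if } r_v(L)\ge w_v,\\[1mm]
\min\{w_u,\,(w_v-w(L_{<u}))^+\}&\text{if } r_v(L)<w_v.
\end{cases}
\end{equation}
If $r_v(L)\ge w_v$, the shares sum to $w_v=\min\{w_v,w(L)\}$ and $\xi_v(L,u)\le r_v(u)$.
So (R1) and (R3) hold.

Let $r_v(L)<w_v$.
The shares again sum to $\min\{w_v,w(L)\}$.
We prove (R3) together with
\begin{equation}
\label{eq:above}
\xi_v(L,u)\ge r_v(u)\qquad\text{for all }u\in L.
\end{equation}
If $w(L)\le w_v$, then $\xi_v(L,u)=w_u\le w_v-w(L\setminus\{u\})$, and both claims hold.
If $w(L)>w_v$, then $L$ has at most one non-pendant vertex, because $(v,L)$ is not an obstruction.
Such a vertex $u$ comes last in $L$, so $\xi_v(L,u)\le(w_v-w(L\setminus\{u\}))^+$.
A pendant vertex $u$ has $\xi_v(L,u)\le w_u=r_v(u)$.
This proves (R3).
Moreover, every set $L_{<u}$ consists of pendant vertices.
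Hence $w_v-w(L_{<u})=w_v-r_v(L_{<u})>r_v(u)$, which proves \eqref{eq:above}.

Finally, let $u\in L\subseteq L'$.
If the same line of \eqref{eq:rule} applies to both sets, (R2) follows from $L_{<u}\subseteq L'_{<u}$.
Otherwise $r_v(L)<w_v\le r_v(L')$, and \eqref{eq:above} gives $\xi_v(L,u)\ge r_v(u)\ge\xi_v(L',u)$.
\end{proof}

The main step is to show that local rules chosen independently at different vertices always fit together.
We need three of their properties.

\begin{lemma}
\label{lem:properties}
Let $\xi_v$ be a local rule and let $u\in L\subseteq N_G(v)$.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\xi_v(L,u)\le\xi_v(\{u\},u)=\min\{w_u,w_v\}$. If $w(L)\le w_v$, then $\xi_v(L,u)=w_u$.
\item $\xi_v(L,u)\ge\min\{w_u,r_u(v)\}$.
\item If $w(L)>w_v$ and $\xi_v(L,u)\le w_v-w(L\setminus\{u\})$, then every $z\in L\setminus\{u\}$ is pendant and satisfies $\xi_v(L,z)=w_z$.
\end{enumerate}
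\end{lemma}
\begin{proof}
Part (a) follows from (R1) and (R2).
By (R1) and (a),
\[
\xi_v(L,u)\ge\min\{w_v,w(L)\}-w(L\setminus\{u\})\ge\min\{w_v-w(N_G(v)\setminus\{u\}),\,w_u\}.
\]
Together with $\xi_v(L,u)\ge0$, this gives (b).
In (c), the shares of the vertices of $L\setminus\{u\}$ sum to at least $w(L\setminus\{u\})$.
By (a), each such vertex $z$ has $\xi_v(L,z)=w_z$.
Since $w_v-w(L\setminus\{z\})<w_z$, condition (R3) forces $r_v(z)=w_z$, so $z$ is pendant.
\end{proof}

As in the scheme of Immorlica et al.\ \cite{IMM}, we let an edge pay the smaller of two amounts proposed by its ends.

\begin{lemma}
\label{lem:glue}
Let $\xi_v$ be any local rule at $v$, for each $v\in V$. Then
\begin{equation}
\label{eq:glue}
a_{S,uv}=\min\{\xi_u(N_S(u),v),\;\xi_v(N_S(v),u)\}
\end{equation}
defines a PMAS of $\Gamma_{G,w}$.
\end{lemma}
\begin{proof}
Monotonicity follows from (R2).
For efficiency, fix a nonempty $S\subseteq E$ and write $x=a_S$ and $o_v(u)=\xi_v(N_S(v),u)$.
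Both $x(S)$ and $\gamma(S)$ are additive over the components of $G[S]$, so we may assume that $G[S]$ is connected.
By (R1) and Lemma \ref{lem:duality}, $x(S)\le\gamma(S)$.
It suffices to find a vertex cover of $S$ of weight $x(S)$.

For $u\in N_S(v)$, say that $v$ \emph{leans on} $u$ if every $z\in N_S(v)\setminus\{u\}$ is pendant and has $o_v(z)=w_z$.
For each such $z$, Lemma \ref{lem:properties}(a) gives $w_z\le w_v$ and $o_z(v)=w_z$, and therefore
\begin{equation}
\label{eq:leaf}
x_{vz}=o_v(z)=w_z.
\end{equation}

\smallskip
\emph{Case 1: the ends of some edge $uv\in S$ lean on each other.}
Let $A=N_S(u)\setminus\{v\}$ and $B=N_S(v)\setminus\{u\}$.
These sets consist of pendant vertices, so $S=\{uv\}\cup uA\cup vB$ by connectivity.
By (R1), $o_u(v)=\min\{w_u-w(A),w_v\}$ and $o_v(u)=\min\{w_v-w(B),w_u\}$.
Hence $x_{uv}=\min\{w_u-w(A),w_v-w(B)\}$, and \eqref{eq:leaf} yields
\[
x(S)=\min\{w_u+w(B),\;w_v+w(A)\}.
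\]
Both $\{u\}\cup B$ and $\{v\}\cup A$ are vertex covers of $S$, so we are done.

\smallskip
\emph{Case 2: there is no such edge.}
Call a vertex $v\in V_S$
\begin{itemize}
\item[--] of \emph{type I} if $w(N_S(v))\le w_v$;
\item[--] of \emph{type II} if $w(N_S(v))>w_v$ and $o_v(u)\le r_v(u)$ for all $u\in N_S(v)$;
\item[--] of \emph{type III} otherwise.
\end{itemize}
For each $v$ of type III, fix a \emph{partner} $\bar v\in N_S(v)$ with $o_v(\bar v)>r_v(\bar v)$.
By (R3) and Lemma \ref{lem:properties}(c), $v$ leans on $\bar v$.
We first note that, for $uv\in S$,
\begin{equation}
\label{eq:bind}
x_{uv}=o_v(u)\qquad\text{if $u$ is of type I or $v$ is of type II.}
\end{equation}
If $u$ is of type I, then $o_u(v)=w_v\ge o_v(u)$ by Lemma \ref{lem:properties}(a).
If $v$ is of type II, then $o_v(u)\le\min\{w_v,r_v(u)\}\le o_u(v)$ by Lemma \ref{lem:properties}(b), applied at $u$.
This proves \eqref{eq:bind}.

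Let $Z$ be the union of the sets $N_S(v)\setminus\{\bar v\}$ over all $v$ of type III.
Each $z\in Z$ is pendant.
Its unique neighbor is of type III and has degree at least two, and hence lies outside $Z$.
Define $C=C'\cup C''\cup C'''$ by
\begin{align*}
C'&=\{v\in V_S\setminus Z: v\text{ is of type II}\},\\
C''&=\{v\in V_S\setminus Z: v\text{ is of type III and $\bar v$ is of type I}\},\\
C'''&=\{z\in Z:\text{the neighbor of $z$ is not in }C''\}.
\end{align*}
If $v\in C'\cup C''$, then \eqref{eq:leaf} and \eqref{eq:bind} give $x_{uv}=o_v(u)$ for all $u\in N_S(v)$, and these numbers sum to $w_v$ by (R1).
If $z\in C'''$, its only edge pays $w_z$ by \eqref{eq:leaf}.
Thus
\begin{equation}
\label{eq:tight}
x(\delta_S(v))=w_v\qquad\text{for all }v\in C.
\end{equation}

We claim that every edge of $S$ has an end in $C$, and that an edge with both ends in $C$ pays zero.
An edge meeting $Z$ has exactly one end in $C$, by the definition of $C'''$.
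Let $uv\in S$ have no end in $Z$.
If one of its ends is of type III, then the other end is its partner.
Consequently, if $u$ and $v$ have different types, exactly one of them lies in $C$.
It remains to consider ends of equal type.
\begin{itemize}
\item[--] If both are of type III, they lean on each other, which is excluded.
\item[--] If both are of type I, then $w_u\le w(N_S(v))\le w_v\le w(N_S(u))\le w_u$.
As the weights are positive, $N_S(v)=\{u\}$ and $N_S(u)=\{v\}$.
Again they lean on each other, which is excluded.
\item[--] If both are of type II, then both lie in $C$, and \eqref{eq:bind} gives $x_{uv}=o_v(u)=o_u(v)\le r_u(v)$.
Suppose that $x_{uv}>0$.
Then $r_u(v)>0$, and so
\[
o_v(u)\le r_u(v)=w_v-w(N_G(v)\setminus\{u\})\le w_v-w(N_S(v)\setminus\{u\}).
\]
By Lemma \ref{lem:properties}(c), $v$ leans on $u$.
By symmetry $u$ leans on $v$, which is excluded.
Hence $x_{uv}=0$.
\end{itemize}
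This proves the claim.
Thus $C$ is a vertex cover of $S$, and \eqref{eq:tight} gives $w(C)=\sum_{v\in C}x(\delta_S(v))=x(S)$.
\end{proof}

The characterization now follows.

\begin{theorem}
\label{thm:main}
Let $(G,w)$ be a graph with positive vertex weights.
The game $\Gamma_{G,w}$ is population monotonic if and only if $(G,w)$ has no obstruction; that is, if and only if for every vertex $v$ and every $L\subseteq N_G(v)$ with at least two non-pendant vertices,
\[
w_v\ge\sum_{u\in L}w_u\qquad\text{or}\qquad w_v\le\sum_{u\in L}\bigl(w_u-w(N_G(u)\setminus\{v\})\bigr)^+.
\]
In that case there is a PMAS whose allocation for any given coalition can be computed with $O(|E|)$ arithmetic operations, and which is integral if $w$ is integral.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:restrict} and \ref{lem:glue}, a PMAS exists if and only if every vertex has a local rule.
By Lemma \ref{lem:local}, this holds if and only if there is no obstruction.
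The PMAS given by \eqref{eq:rule} and \eqref{eq:glue} uses only additions, subtractions and comparisons.
For a given coalition, it is evaluated by computing all numbers $w(N_G(u))$, then all residual weights, and then prefix sums at each vertex.
\end{proof}

The theorem of Xiao, Fang and Du is the equivalence of (i) and (ii) below.

\begin{corollary}
\label{cor:unit}
For a graph $G$, the following are equivalent:
{\rm(i)} $G$ is $(K_3,C_4,P_5)$-free;
{\rm(ii)} $\Gamma_{G,w}$ is population monotonic for unit weights;
{\rm(iii)} $\Gamma_{G,w}$ is population monotonic for all positive weights.
\end{corollary}
\begin{proof}
Each of $K_3$, $C_4$ and $P_5$ has a vertex with two neighbors of degree two.
Conversely, let $v$ have non-pendant neighbors $u_1\ne u_2$, and choose $z_j\in N_G(u_j)\setminus\{v\}$.
We obtain a $K_3$ if $z_1=u_2$ or $z_2=u_1$, a $C_4$ if $z_1=z_2$, and a $P_5$ otherwise.
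So (i) says that no vertex has two non-pendant neighbors.
It therefore implies (iii), which implies (ii).
If (i) fails, then $(v,\{u_1,u_2\})$ is an obstruction for unit weights, since $0<1<2$.
\end{proof}

With weights, many more graphs occur.
A triangle has a PMAS exactly when its largest weight is at least the sum of the other two.
A path with weights $w_1,\dots,w_5$ has one exactly when $w_3\ge w_2+w_4$ or $w_3\le(w_2-w_1)^++(w_4-w_5)^+$.
Every bipartite graph has one if the vertices on one side have weight $1$ and those on the other side have weight equal to their degree.
The recognition problem, which is polynomial for unit weights \cite{XFD}, changes as well.

\begin{corollary}
\label{cor:complexity}
For positive integer weights, population monotonicity of $\Gamma_{G,w}$ can be decided with $O(|E|\max_v w_v)$ arithmetic operations.
If the weights are given in binary, the problem is coNP-complete, even on trees of diameter four.
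\end{corollary}
\begin{proof}
For each $v$, process the neighbors of $v$ one at a time.
For $0\le\rho<w_v$ and $j\in\{0,1,2\}$, maintain the largest value of $w(L)$ over the sets $L$ of processed neighbors that have $r_v(L)=\rho$ and $j$ non-pendant members, where $j=2$ stands for two or more.
Each neighbor requires $O(w_v)$ operations.
There is an obstruction at $v$ exactly when a final entry with $j=2$ exceeds $w_v$.

An obstruction can be verified in polynomial time, so the problem is in coNP.
We reduce from the NP-complete problem \textsc{Subset Sum} \cite{GJ}: given positive integers $s_1,\dots,s_k,t$, decide whether $s(I)=t$ for some index set $I$.
Take a path $z_1u_1vu_2z_2$ with weights $1,1,t+1,1,1$, and attach $k$ pendant vertices of weights $s_1,\dots,s_k$ to $v$.
Only $v$ has two non-pendant neighbors, and $r_v(u_1)=r_v(u_2)=0$.
An obstruction is thus given by $u_1$, $u_2$ and a set $I$ of the attached vertices with
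\[
s(I)<t+1<s(I)+2.
\]
This says that $s(I)=t$.
Hence a PMAS exists if and only if the instance has no solution.
\end{proof}

\section{A vertex-based description of PMAS-es}
\label{sec:description}
Let $\mathcal R_v$ be the polytope of local rules at $v$.
The construction of Lemma \ref{lem:glue} produces every PMAS, and produces it exactly once.

\begin{theorem}
\label{thm:product}
Let $(G,w)$ be a graph with positive vertex weights.
Restriction to stars is an affine bijection from $\mathcal P(\Gamma_{G,w})$ onto $\prod_{v\in V}\mathcal R_v$, and its inverse is given by \eqref{eq:glue}.
\end{theorem}
\begin{proof}
Restriction is linear, and it maps into the product by Lemma \ref{lem:restrict}.
Let $\boldsymbol a$ be a PMAS, and let $\boldsymbol a'$ be obtained from its local rules by \eqref{eq:glue}.
Monotonicity gives
\[
a_{S,uv}\le\min\{a_{\delta_S(u),uv},\,a_{\delta_S(v),uv}\}=a'_{S,uv}.
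\]
By Lemma \ref{lem:glue}, $a'_S(S)=\gamma(S)=a_S(S)$, so $\boldsymbol a=\boldsymbol a'$.
Conversely, let $\boldsymbol a$ be obtained from arbitrary local rules by \eqref{eq:glue}.
By Lemma \ref{lem:properties}(a),
\[
a_{vL,vu}=\min\{\xi_u(\{v\},v),\,\xi_v(L,u)\}=\min\{w_u,w_v,\xi_v(L,u)\}=\xi_v(L,u).
\]
So the two maps are inverse to each other.
\end{proof}

In particular, in every PMAS the share of an edge depends only on which adjacent edges are present.
A PMAS is an extreme point exactly when all its local rules are extreme points, and it is integral exactly when all its local rules are integral.
For unit weights, (R3) says only that $\xi_v(L,u)=0$ when $|L|\ge2$ and $u$ is not pendant.
This is the free rider condition of \cite{XFD}.

\section{Partial PMAS-es and cost recovery}
\label{sec:partial}
We now consider arbitrary weighted graphs, with or without obstructions.
Let $c_{uv}=\min\{w_u,w_v\}$ be the cost of the single edge $uv$.
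For $S\subseteq E$, define the \emph{load} of a vertex $v\in V_S$ and the share of an edge $uv\in S$ by
\begin{equation}
\label{eq:p}
\ell_S(v)=\frac{c(\delta_S(v))}{w_v},\qquad
p_{S,uv}=\frac{c_{uv}}{\max\{\ell_S(u),\ell_S(v)\}}.
\end{equation}
Note that $\ell_S(v)\le|\delta_S(v)|$.
Loads do not decrease as $S$ grows, and $p_S(\delta_S(v))\le c(\delta_S(v))/\ell_S(v)=w_v$.
By Lemma \ref{lem:duality}, $\boldsymbol p$ is a partial PMAS.
For unit weights it is the scheme of Immorlica et al.\ \cite{IMM}.

Our analysis uses two thresholds.
The vertices with load above the larger threshold are so few that their edges pay almost their whole weight.
This payment compensates for the low shares that these edges cause at their other ends.

\begin{lemma}
\label{lem:thresholds}
Let $S\subseteq E$ have $m\ge1$ edges, and let $\kappa,\theta>0$.
Let $X=\{v\in V_S:\ell_S(v)>\theta\}$, and let $S_0$ be the set of edges of $S$ with no end in $X$. Then
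\begin{align}
\gamma(S)&\le\Bigl(\kappa+\frac{2\theta}{\kappa}\Bigr)p_S(S_0)+\Bigl(1+\frac{4m}{27\kappa^2}\Bigr)w(X),\label{eq:cover}\\
p_S(S\setminus S_0)&\ge\Bigl(1-\frac{2m}{\theta^2}\Bigr)w(X).\label{eq:hubs}
\end{align}
\end{lemma}
\begin{proof}
Write $\ell_v=\ell_S(v)$ and $Y=V_S\setminus X$.
Define $f(t)=(1-\kappa/t)^+$ for $t>0$, and $f(0)=0$.
The function $f$ vanishes on $[0,\kappa]$ and has derivative $\kappa/t^2\le1/\kappa$ for $t>\kappa$.
Moreover, $(t-\kappa)/t^3$ attains its maximum over $t>0$ at $t=3\kappa/2$.
Hence, for all $g,h\ge0$,
\begin{equation}
\label{eq:f}
f(g+h)\le\frac g\kappa+f(h)\le\frac g\kappa+\frac{4h^2}{27\kappa^2}.
\end{equation}

Assign each edge of $S_0$ to an end of larger load, breaking ties arbitrarily.
Let $s_v$ be the sum of $c_e$ over the edges $e$ assigned to $v\in Y$.
These edges pay $s_v/\ell_v$ in total.
They can be covered at cost at most $\min\{w_v,s_v\}$, either by $v$ or by a cheaper end of each edge.
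Since $1\le\kappa/\ell_v+f(\ell_v)$, we have $\min\{w_v,s_v\}\le\kappa s_v/\ell_v+w_vf(\ell_v)$.
The set $X$ covers $S\setminus S_0$, so
\begin{equation}
\label{eq:first}
\gamma(S)\le w(X)+\kappa\,p_S(S_0)+\sum_{v\in Y}w_vf(\ell_v).
\end{equation}

For $v\in Y$, write $\ell_v=g_v+h_v$, where $g_v=c(\delta_{S_0}(v))/w_v$ and $h_v$ is the contribution of the edges from $v$ to $X$.
Every $e\in S_0$ pays at least $c_e/\theta$, and so
\[
\sum_{v\in Y}w_vg_v=2c(S_0)\le2\theta\,p_S(S_0).
\]
Since $c_{uv}\le w_u$ and $G$ is simple, $w_vh_v\le w(X)$.
Since $c_{uv}\le w_v$, we also have $h_v\le|N_S(v)\cap X|$.
Therefore
\[
\sum_{v\in Y}w_vh_v^2\le w(X)\sum_{v\in Y}|N_S(v)\cap X|\le m\,w(X).
\]
Applying \eqref{eq:f} and these two estimates to the last sum in \eqref{eq:first} proves \eqref{eq:cover}.

Every vertex of $X$ has degree greater than $\theta$ in $G[S]$, so $|X|\le2m/\theta$.
Let $v\in X$.
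The sum of $c_e$ over the edges of $S$ from $v$ to $X$ is at most $|X|w_v$.
Each edge $e\in S$ from $v$ to $Y$ pays exactly $c_e/\ell_v$.
So the edges from $v$ to $Y$ pay at least
\[
\frac{\ell_vw_v-|X|w_v}{\ell_v}\ge\Bigl(1-\frac{2m}{\theta^2}\Bigr)w_v .
\]
These edge sets are disjoint for distinct $v\in X$, and summing proves \eqref{eq:hubs}.
\end{proof}

The next lemma is the construction of Immorlica et al., stated with both parameters free.
We include their averaging argument for completeness.

\begin{lemma}[Immorlica et al.\ \cite{IMM}]
\label{lem:imm}
Let $k,t$ be positive integers, and let $G$ be the complete bipartite graph $K_{t,t+k}$ with unit weights.
For every partial PMAS $\boldsymbol a$, there is a coalition $S$ with $|S|=t(k+1)$ and
\[
a_S(S)\le\Bigl(\frac kt+\frac1{k+1}\Bigr)\gamma(S).
\]
\end{lemma}
\begin{proof}
Let $B$ and $D$ be the sides of sizes $t$ and $t+k$.
Choose a uniformly random injection $\pi:B\to D$, and put $A=D\setminus\pi(B)$.
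Let $S$ consist of the set $F$ of all edges between $B$ and $A$, together with the matching $\{b\pi(b):b\in B\}$.
Then $|S|=t(k+1)$ and $\gamma(S)=t$.
Also $a_S(F)\le a_F(F)\le\gamma(F)\le k$.

Fix $b\in B$.
Conditionally on the set $L=A\cup\{\pi(b)\}$, the vertex $\pi(b)$ is uniform in $L$.
The share of $b\pi(b)$ in $S$ is at most its share in $bL$, and the $k+1$ shares in $bL$ sum to at most $1$.
So its expected share in $S$ is at most $1/(k+1)$.
Thus the expectation of $a_S(S)$ is at most $k+t/(k+1)$, and some choice of $\pi$ gives the required coalition.
\end{proof}

\begin{theorem}
\label{thm:m}
For every graph with positive vertex weights, the partial PMAS \eqref{eq:p} satisfies
\[
\gamma(S)\le\Bigl(\bigl(\tfrac{4m}{27}\bigr)^{1/3}+8m^{2/9}\Bigr)\,p_S(S)
\]
for every coalition $S$ of $m\ge1$ players.
Conversely, as $m\to\infty$, there are bipartite graphs with unit weights on which every partial PMAS recovers at most a $(1+o(1))(27/(4m))^{1/3}$ fraction of the cost of some nonempty coalition of at most $m$ players.
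\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:thresholds} with $\kappa=(4m/27)^{1/3}$ and $\theta=2m^{5/9}$.
Then $\frac12m^{1/3}<\kappa<m^{1/3}$ and $4m/(27\kappa^2)=\kappa$.
Also $2\theta/\kappa\le8m^{2/9}$ and
\[
1-\frac{2m}{\theta^2}=1-\frac12m^{-1/9}\ge\frac1{1+m^{-1/9}}.
\]
So \eqref{eq:cover} and \eqref{eq:hubs} give
\[
\gamma(S)\le(\kappa+8m^{2/9})\,p_S(S_0)+(\kappa+1)(1+m^{-1/9})\,p_S(S\setminus S_0).
\]
The second coefficient is at most $\kappa+m^{2/9}+2\le\kappa+8m^{2/9}$, which proves the first statement.

For the second, let $m\ge2$ and apply Lemma \ref{lem:imm} with $k=\lfloor(m/2)^{1/3}\rfloor$ and $t=\lfloor m/(k+1)\rfloor$.
Then $t(k+1)\le m$ and $t=(2+o(1))k^2$, so
\[
\frac kt+\frac1{k+1}=(1+o(1))\frac3{2k}=(1+o(1))\Bigl(\frac{27}{4m}\Bigr)^{1/3}.\qedhere
\]
\end{proof}

The bad coalitions in this proof contain only a small part of the players.
If the guarantee is measured by the size of the whole game, the exponent improves.
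We use a second scheme, in which an edge pays
\begin{equation}
\label{eq:q}
q_{S,uv}=\frac{w_uw_v}{\max\{w(N_S(u)),\,w(N_S(v))\}}.
\end{equation}
It satisfies monotonicity and $q_S(\delta_S(v))\le w_v$, so $\boldsymbol q$ is a partial PMAS by Lemma \ref{lem:duality}.

\begin{lemma}
\label{lem:smallcover}
If a nonempty set $S\subseteq E$ has a vertex cover $H$ with at most $h$ vertices, then $\gamma(S)\le(2+\sqrt{2h})\,q_S(S)$.
\end{lemma}
\begin{proof}
Put $Q=q_S(S)>0$, $D_v=w(N_S(v))$ and $X=\{v\in V_S:D_v>2Q\}$.
We first show that $w(X)<2Q$, and may assume that $X\ne\emptyset$.
List the vertices of $V_S$ as $v_1,v_2,\dots$ in nonincreasing order of $D_v$, and put $W_j=w_{v_1}+\dots+w_{v_j}$, with $W_0=0$.
The neighbors of $v_j$ in $G[S]$ that come later in the list have total weight at least $(D_{v_j}-W_{j-1})^+$.
So the edges from $v_j$ to later vertices pay at least $w_{v_j}(1-W_{j-1}/D_{v_j})^+$.
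Hence
\[
Q\ge\sum_{j=1}^{|X|}w_{v_j}\Bigl(1-\frac{W_{j-1}}{2Q}\Bigr)^+>\int_0^{w(X)}\Bigl(1-\frac t{2Q}\Bigr)^+dt,
\]
because the integrand is nonincreasing, and strictly decreasing near zero.
The integral equals $Q$ if $w(X)\ge2Q$.
So $w(X)<2Q$.

Assign each edge of $S$ with no end in $X$ to an end in $H$.
For $v\in H$, let $s_v$ be the total weight of the other ends of the edges assigned to $v$.
These edges can be covered at cost $y_v=\min\{w_v,s_v\}$, and they pay at least $w_vs_v/(2Q)\ge y_v^2/(2Q)$.
Thus $\sum_{v\in H}y_v^2\le2Q^2$.
The Cauchy--Schwarz inequality gives $\gamma(S)\le w(X)+y(H)\le(2+\sqrt{2h})\,Q$.
\end{proof}

\begin{theorem}
\label{thm:n}
Every vertex cover game with positive weights and $n\ge1$ players has a partial PMAS $\boldsymbol a$ such that
\[
\gamma(S)\le\bigl(4(2n)^{1/4}+2\bigr)\,a_S(S)
\]
for all nonempty coalitions $S$.
Conversely, for every $n\ge2$ there is a bipartite graph with unit weights and at most $n$ edges on which every partial PMAS recovers at most a $4(2/n)^{1/4}$ fraction of the cost of some nonempty coalition.
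\end{theorem}
\begin{proof}
Let $\theta=\sqrt{n/2}$, and let $H$ be the set of vertices of degree greater than $\theta$ in $G$.
Then $|H|\le2n/\theta=2\sqrt{2n}$.
For a coalition $S$, let $S_1$ be the set of its edges with no end in $H$, and let $S_2=S\setminus S_1$.
Put $R_1=2(2n)^{1/4}$ and $R_2=R_1+2$.
All loads $\ell_{S_1}(v)$ are at most $\theta$.
So \eqref{eq:cover}, applied to $S_1$ with $\kappa=\sqrt{2\theta}$ and $X=\emptyset$, gives $\gamma(S_1)\le R_1\,p_{S_1}(S_1)$.
Lemma \ref{lem:smallcover} gives $\gamma(S_2)\le R_2\,q_{S_2}(S_2)$.
Both inequalities hold trivially for empty sets.
Define
\[
a_{S,e}=\frac{1}{R_1+R_2}\cdot
\begin{cases}
R_1\,p_{S_1,e}&\text{if }e\in S_1,\\
R_2\,q_{S_2,e}&\text{if }e\in S_2.
\end{cases}
\]
This scheme satisfies monotonicity, because $H$ does not depend on $S$.
Moreover,
\[
\frac{\gamma(S)}{R_1+R_2}\le\frac{\gamma(S_1)+\gamma(S_2)}{R_1+R_2}\le a_S(S)\le\frac{R_1\gamma(S_1)+R_2\gamma(S_2)}{R_1+R_2}\le\gamma(S).
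\]
This proves the first statement.

For the second, apply Lemma \ref{lem:imm} with $k=\lfloor(n/2)^{1/4}\rfloor$ and $t=k^2$.
The graph has $k^4+k^3\le n$ edges, and the recovered fraction is at most $2/k\le4(2/n)^{1/4}$.
\end{proof}

\section{Concluding remarks}
\label{sec:end}
Population monotonicity of a weighted vertex cover game is decided separately at each vertex, from the weights within distance two, and the local solutions can be combined freely.
The computational difficulty is that of a subset sum problem, and it disappears for polynomially bounded integer weights.

Theorems \ref{thm:m} and \ref{thm:n} are worst-case statements.
They do not determine the best recoverable fraction for an individual graph with an obstruction, and we do not know whether this fraction can be approximated within a constant factor in polynomial time.
We have also not determined the leading constant in Theorem \ref{thm:n}.

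\end{document}
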